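\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hth}{\hat{\theta}_n}

\title{Stochastic Intervention: A Short Proof of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of Chaudhuri's theorem that the optimal treatment
distribution is estimated consistently when the number of treatments may grow with $n$.
Clearing the denominator of each sample mean reduces the theorem to one application of
Markov's inequality, with no control of the cell counts. The original proof needs a
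large constant in its separation hypothesis. A second short argument removes that need
for independent factors with the entropy penalty, and examples show that it cannot be
removed in general.
\end{abstract}

\section{Problem set-up}
The setting is that of \cite{Cha26}. Each of $n$ independent units receives a
combination $\bT_i\in\cT:=\{0,1\}^K$ of $K\ge1$ binary treatments and produces an
outcome $Y_i$. Write $M:=|\cT|$, and let $c_{\bt}\in(0,1)$ be the expected potential
outcome under $\bt$. The assumptions on the data are:
\begin{itemize}
\item \textit{Assignment:} $\PP(\bT_i=\bt)=1/M$ for every $\bt\in\cT$.
\item \textit{Outcomes:} given $\bT_i=\bt$, the outcome $Y_i$ has law
$\mathrm{Ber}(c_{\bt})$.
\end{itemize}
Let $\{\PP_\theta:\theta\in\Theta_K\}$ be any family of distributions on $\cT$. For a
known function $f:\Theta_K\to\mathbb{R}$ and a constant $\lambda>0$, the target is the
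maximizer $\theta^*$, assumed unique, of
\[
Q(\theta):=\sum_{\bt\in\cT}c_{\bt}\PP_\theta(\bt)+\lambda f(\theta).
\]
The working example of \cite{Cha26}, called here the \textit{product--entropy model},
has $\Theta_K=(0,1)^K$ and
\[
\PP_\theta(\bt)=\prod_{k=1}^K\theta_k^{t_k}(1-\theta_k)^{1-t_k},\qquad
f(\theta)=\sum_{k=1}^K H(\theta_k),
\]
where $H(x):=-x\log x-(1-x)\log(1-x)$. Both $K$ and the means $c_{\bt}$ may depend
on $n$.

\subsection{Adaptive estimator}
Let $n_{\bt}$ count the units assigned to $\bt$. Let $\hat c_{\bt}$ be their average
outcome, with $\hat c_{\bt}:=0$ if $n_{\bt}=0$. Define $\hat Q$ by substituting
$\hat c_{\bt}$ for $c_{\bt}$ in $Q$, and let $\hth$ be a measurable maximizer of
$\hat Q$. Apart from the penalty, $\hat Q$ is the regression estimator of off-policy
evaluation \cite{LMS14}. Penalized optimization over product distributions is also
studied in \cite{JCH25}.

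Put $r_n:=\sqrt{M\log M/n}$. The main theorem of \cite{Cha26}, Theorem 1.1 there,
asserts that $\hth$ is consistent if $r_n\to0$ and, for each $\varepsilon>0$, the
separation condition
\begin{equation}\label{eq:sep}
\inf_{|\theta-\theta^*|>\varepsilon}\bigl\{Q(\theta^*)-Q(\theta)\bigr\}>\eta
\end{equation}
holds with $\eta=\Omega(r_n)$. The proof given there uses this hypothesis in the form
$\eta>2\sqrt{1+\delta}\,r_n$, bounds the error probability by $O(M^{-\delta})$, and
lets $\delta\to\infty$ slowly. We first prove the theorem in this sense, for every
family and penalty, with the same threshold and the same error probability.
Section~\ref{sec:high} treats the reading in which $\Omega$ hides an arbitrarily small
constant, which the original argument does not reach.

\begin{theorem}\label{thm:main}
If \eqref{eq:sep} holds with $0<\eta\le1/2$, then
\begin{equation}\label{eq:bound}
\PP\bigl(|\hth-\theta^*|>\varepsilon\bigr)
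\le 2M\exp\Bigl(-\frac{n\eta^2}{4M}\Bigr)=2M^{1-\eta^2/(4r_n^2)}.
\end{equation}
In particular, suppose that $r_n\to0$ and that, for each $\varepsilon>0$ and all large
$n$, \eqref{eq:sep} holds with $\eta\ge2\sqrt{1+\delta}\,r_n$, where
$\delta=\delta_n(\varepsilon)>0$ satisfies $M^{-\delta}\to0$. Then
$|\hth-\theta^*|\stackrel{p}{\to}0$.
\end{theorem}

\begin{proof}
Set $u:=\eta/2\le1/4$ and
$D(\theta):=\hat Q(\theta)-Q(\theta)=\sum_{\bt}\PP_\theta(\bt)(\hat c_{\bt}-c_{\bt})$.
Suppose that $|\hth-\theta^*|>\varepsilon$. Since $\hat Q(\hth)\ge\hat Q(\theta^*)$,
\begin{equation}\label{eq:basic}
\eta<Q(\theta^*)-Q(\hth)\le D(\hth)-D(\theta^*).
\end{equation}
Each value of $D$ is a weighted average of the errors $\hat c_{\bt}-c_{\bt}$, so
$s(\hat c_{\bt}-c_{\bt})-u>0$ for some $\bt\in\cT$ and some sign $s=\pm1$. Multiplying
by $n_{\bt}$ gives, even if $n_{\bt}=0$,
\[
\sum_{i=1}^nW_i\ge0,\qquad\text{where }
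W_i:=I_{\{\bT_i=\bt\}}\bigl(s(Y_i-c_{\bt})-u\bigr).
\]
For each fixed pair $(\bt,s)$ the $W_i$ are i.i.d., with
\[
|2uW_i|\le1,\qquad \EE[W_i]=-\frac uM,\qquad
\EE[W_i^2]=\frac{c_{\bt}(1-c_{\bt})+u^2}{M}\le\frac1{3M}.
\]
For $|x|\le1$ the power series gives $e^x\le1+x+\frac34x^2$, because $e-2<\frac34$.
Hence, by Markov's inequality,
\[
\PP\Bigl(\sum_{i=1}^nW_i\ge0\Bigr)\le\bigl(\EE[e^{2uW_1}]\bigr)^n
\le\Bigl(1-\frac{2u^2}M+\frac{u^2}M\Bigr)^n\le e^{-nu^2/M}.
\]
Summing over the $2M$ pairs $(\bt,s)$ proves \eqref{eq:bound}. For consistency, apply
\eqref{eq:bound} with $\min\{\eta,1/2\}$ in place of $\eta$. The bound is then at most
$2M^{-\delta}+2M^{1-1/(16r_n^2)}$, which tends to $0$.
\end{proof}

Given $r_n\to0$, the theorem applies whenever $\eta/r_n\to\infty$, however slowly, and
so whenever $\eta$ does not depend on $n$. It also applies when $K\to\infty$ and
$\eta\ge Cr_n$ for a constant $C>2$.

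The proof in \cite{Cha26} conditions on the assignments and controls the errors
$\sqrt{n_{\bt}}(\hat c_{\bt}-c_{\bt})$ by Hoeffding's inequality. It then controls all
the counts $n_{\bt}$ by Bernstein's inequality and combines the two events. A similar
pair of events is used in recent work on regularized offline bandits
\cite[Section 4]{JDZ26}. Above, the conditioning, the event for the counts and both
cited inequalities are gone. A small or empty cell needs no separate treatment, since it
only means that more of the $W_i$ vanish.

The devices themselves are classical. Inequality \eqref{eq:basic} is the usual comparison
for M-estimators \cite[Theorem 5.7]{vdV98}, and it is also used in \cite{Cha26}. Turning
the deviation of a ratio, or of the root of an estimating equation, into the sign of a
sum is familiar from \cite{Fie54,Hub64}. Catoni \cite{Cat12} combines that step with
exponential moments, and the exponential use of Markov's inequality is the method of
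Bernstein and Chernoff \cite{Che52}.

Three extensions are mentioned without proof in \cite{Cha26}. The argument above gives
each of them.
\begin{itemize}
\item \textbf{Several maximizers:} replace $|\theta-\theta^*|$ by the distance to the
set of maximizers, and use any maximizer in \eqref{eq:basic}.
\item \textbf{Unequal assignment:} if $\PP(\bT_i=\bt)=p_{\bt}$, then $p_{\bt}$ replaces
$1/M$ in the moments of $W_i$, and the bound becomes
$2\sum_{\bt}\exp(-np_{\bt}\eta^2/4)$.
\item \textbf{Bounded or sub-exponential outcomes:} suppose that, given $\bT_i=\bt$,
the outcome has mean $c_{\bt}$ and $\EE[e^{|Y_i-c_{\bt}|/b}\mid\bT_i=\bt]\le2$. Let
$u\le b$ and $\tau:=u/(12b^2)$. Since $\tau b\le1$, the power series gives
$e^{\tau x}\le1+\tau x+\tau^2b^2e^{|x|/b}$ for all real $x$. Using this on
$\{\bT_i=\bt\}$, together with $2e<6$, yields
\[
\EE[e^{\tau W_i}]\le1+\frac{-\tau u+6\tau^2b^2}{M}=1-\frac{u^2}{24b^2M}.
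\]
The bound becomes $2M\exp\{-n\eta^2/(96b^2M)\}$ for $\eta\le2b$.
\end{itemize}

\section{High dimension}\label{sec:high}
We now read $\eta=\Omega(r_n)$ as the following weaker hypothesis:
\begin{equation}\label{eq:weak}
\text{for each $\varepsilon>0$ there is $\kappa>0$ such that \eqref{eq:sep} holds with
$\eta=\kappa r_n$ for all large $n$.}
\end{equation}
In the product--entropy model the penalty spreads both $\PP_{\theta^*}$ and $\PP_{\hth}$
over many cells, and the errors of these cells average out. The next proof takes only
\eqref{eq:basic} from the previous one, and it again needs no event for the counts. It
uses Hoeffding's inequality \cite[Theorem 2]{Hoe63}: if $S$ is a sum of independent
centered variables lying in intervals of lengths $\ell_i$, then
$\PP(|S|>u)\le2\exp(-2u^2/\sum_i\ell_i^2)$ for $u>0$.

\begin{theorem}\label{thm:prod}
In the product--entropy model, assume \eqref{eq:weak} and $r_n\to0$. Suppose either that
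the means $(c_{\bt})$ depend on $n$ only through $K$, or that $K\to\infty$. Then
$|\hth-\theta^*|\stackrel{p}{\to}0$.
\end{theorem}

\begin{proof}
Put $a:=1/(1+e^{1/\lambda})$ and $\rho:=a^2+(1-a)^2<1$. As a function of one coordinate
$x$, each of $Q$ and $\hat Q$ has the form $\alpha+\beta x+\lambda H(x)$ with
$|\beta|\le1$, and is largest only at $x=1/(1+e^{-\beta/\lambda})$. So $\theta^*$ and
$\hth$ lie in the box $[a,1-a]^K$. As $D$ is affine in each coordinate, $|D|$ attains
its maximum over the box at a vertex. By \eqref{eq:basic}, the event
$|\hth-\theta^*|>\varepsilon$ therefore forces $|D(v)|>\eta/2$ at one of the $M$
vertices $v$.

Condition on the assignments and let $N:=\min_{\bt}n_{\bt}$. If $N\ge1$, then
\[
D(v)=\sum_{i=1}^n\ell_i\,(Y_i-c_{\bT_i}),\qquad
\ell_i:=\frac{\PP_v(\bT_i)}{n_{\bT_i}},\qquad
\sum_{i=1}^n\ell_i^2=\sum_{\bt}\frac{\PP_v(\bt)^2}{n_{\bt}}\le\frac{\rho^K}N.
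\]
Let $y:=\min\{1,\eta^2/(2\rho^K)\}$. By Hoeffding's inequality, the conditional
probability that $|D(v)|>\eta/2$ is at most $2e^{-yN}\le2\sum_{\bt}e^{-yn_{\bt}}$. This
bound is trivially true when $N=0$. Since $1-e^{-y}\ge y/2$,
\[
\EE[e^{-yn_{\bt}}]=\Bigl(1-\frac{1-e^{-y}}M\Bigr)^n\le e^{-ny/(2M)},
\qquad\text{and so}\qquad
\PP\bigl(|\hth-\theta^*|>\varepsilon\bigr)\le2M^{2-y/(2r_n^2)}.
\]
It suffices that $y/r_n^2\to\infty$. If $K\to\infty$, this holds with $\eta=\kappa r_n$
because $\rho^K\to0$. If the means depend only on $K$, note that every subsequence has a
further subsequence on which $K\to\infty$ or $K$ is constant. In the latter case $Q$ is
fixed, so a single $\eta>0$ satisfies \eqref{eq:sep} throughout, and again
$y/r_n^2\to\infty$.
\end{proof}

\subsection{Small gaps: Restriction on the model}
This subsection is not needed for the proofs above. It shows that \eqref{eq:weak} cannot
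replace the hypothesis of Theorem~\ref{thm:main} for general families, and that the
alternative assumed in Theorem~\ref{thm:prod} cannot be dropped. Distances are Euclidean.

\begin{theorem}\label{thm:lower}
In each of the following settings $r_n\to0$, and for any estimator $\hth$ there is a
sequence of means for which $\theta^*$ is unique, \eqref{eq:weak} holds, and $\hth$ is
inconsistent.
\begin{itemize}
\item[(a)] $K=\lfloor\log_4n\rfloor$, $\Theta_K=\{0,1\}^K$, $\PP_\theta$ is the point
mass at $\theta$, and $f=0$ is its entropy.
\item[(b)] The product--entropy model with $K=2$ and $\lambda=1/16$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the standard $\chi^2$ change of measure; see \cite[Chapter 2]{Tsy09}. Let $P_c$
be the law of the sample under the means $c$. Cauchy--Schwarz, applied to the likelihood
ratio, gives for any means $c,d$ and any event $A$
\begin{equation}\label{eq:chi}
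P_c(A)^2\le P_d(A)\Bigl(1+\frac1M\sum_{\bt}
\frac{(c_{\bt}-d_{\bt})^2}{d_{\bt}(1-d_{\bt})}\Bigr)^n.
\end{equation}

(a) Take $d\equiv1/2$ and choose $\bt^*$ with $P_d(\hth=\bt^*)\le1/M$. Obtain $c$ from
$d$ by adding $r_n/4$ at $\bt^*$. Then $\theta^*=\bt^*$, and \eqref{eq:weak} holds with
$\kappa=1/5$. By \eqref{eq:chi},
\[
P_c(\hth=\theta^*)^2\le M^{-1}e^{nr_n^2/(4M)}=M^{-3/4}\to0,
\]
while distinct points of $\Theta_K$ are at distance at least $1$.

(b) The example is a double well of Curie--Weiss type. Take $d_{00}=d_{11}=1/2$ and
$d_{01}=d_{10}=1/4$. The objective, extended continuously to $[0,1]^2$, is
\[
Q_0(\theta)=\tfrac12+g(\theta_1)+g(\theta_2)-\tfrac14(\theta_1-\theta_2)^2,
\qquad g(x):=\tfrac1{16}H(x)-\tfrac14x(1-x).
\]
The function $g$ is symmetric about $1/2$. On $[1/2,1)$ its derivative is strictly
concave, starts at $0$ with slope $1/4$, and tends to $-\infty$. So $Q_0$ has exactly two
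maximizers, $(z,z)$ and $(1-z,1-z)$, for some $z\in(1/2,1)$.

For $n\ge8$ put $h:=n^{-1/2}$, and obtain $c^{\pm}$ from $d$ by adding $\pm h$ at $11$
and $\mp h$ at $00$. The objective becomes $Q_\pm=Q_0\pm hL$, where
$L(\theta):=\theta_1+\theta_2-1$. We check the hypotheses for $Q_+$; the case of $Q_-$
is symmetric. Passing to $Q_+$ replaces $g(x)$ by $g(x)+h(x-\frac12)$. By symmetry of
$g$ this function is maximized only in $[1/2,1]$, and by concavity of $g'$ at a single
point, which tends to $z$. Thus $\theta^*$ is unique and tends to $(z,z)$.

Fix $\varepsilon>0$. For large $n$, every $\theta$ with $|\theta-\theta^*|>\varepsilon$
satisfies $Q_+(\theta)\le\max Q_0$. This is clear if $L(\theta)\le0$. Otherwise $\theta$
lies in the compact set $\{L\ge0,\ |\theta-(z,z)|\ge\varepsilon/2\}$, on which $Q_0$
stays a fixed amount below $\max Q_0$. On the other hand,
$Q_+(\theta^*)\ge Q_+(z,z)=\max Q_0+h(2z-1)$. As $h$ is a constant multiple of $r_n$,
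\eqref{eq:weak} follows.

Finally, for each $n$ choose the sign so that $A:=\{\pm L(\hth)\le0\}$ has
$P_d(A)\ge1/2$. By \eqref{eq:chi} with the two laws interchanged,
$1/4\le P_{c^\pm}(A)(1+4/n)^n$, so $P_{c^\pm}(A)\ge e^{-4}/4$. Since
$\pm L(\theta^*)\to2z-1>0$, the distance $|\hth-\theta^*|$ is bounded away from $0$ on
$A$ for large $n$.
\end{proof}

\end{document}
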